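# A Multi-agent Natural Actor-critic Algorithm That Attains the Global Optimum Through Its Own Sampling Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized policy gradient algorithms are known to reach stationary points or Nash equilibria, which can be far from optimal. We show that a multi-agent natural actor-critic algorithm attains the *global* optimum once its step is divided by the residual variance of its critic. The algorithm injects no noise, and no agent observes another agent's actions. On every ergodic networked MDP, for every analytic policy class with nondegenerate Fisher matrices and residual variances, its average reward converges almost surely to the maximum over the class. In Markov potential games it maximizes the potential without communication. The reason is an exact identity: for long rollouts, the sampling noise of the update satisfies detailed balance for the Gibbs law of the objective, with the step size as temperature. We also prove a converse. Among preconditioners that are continuous functions of the Fisher matrix and the residual variance, this one is, up to a constant, the only one that always attains the global optimum. The standard gradient can settle at nearly the worst return, even when started at the optimum.

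## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), several agents control one system and seek to maximize the long-run average of their rewards. In the networked model of Zhang et al. [28], rewards are private, and the agents exchange messages over a time-varying graph. Each agent adjusts its own policy parameter. The objective $J(\theta)$ is not concave, and it can have poor local maxima even for tabular policies.

Trivedi and Hemachandra [25] introduced multi-agent natural actor-critic (MAN) algorithms for this model and studied their convergence to equilibria of the actor ODE. In their experiments, natural gradients reached better optima than standard gradients. Their comparison theorem concerns deterministic variants, and it assumes an inequality between the gradient norms along the two trajectories. They also observed that no global optimality result was available for average reward actor-critic methods with general policies. This leaves two questions. Can a decentralized natural actor-critic algorithm find the best policy in its class? If so, is the natural gradient the cause?

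We answer both questions positively for the residual variance based MAN algorithm, RV-MAN.

1. With a small constant step size $\beta$, the time spent near $\theta$ is proportional to $e^{J(\theta)/\beta}$ on the logarithmic scale. About $e^{D/\beta}$ updates suffice for concentration near the global maximum, where $D$ is the largest depth of a non-global local maximum (Theorem 1).
2. With one problem-independent schedule, the average reward converges almost surely to $\max J$. There is no approximation error term (Theorem 2).
3. No other continuous function of the Fisher matrix and the residual variance has this property, apart from constant multiples (Theorem 4).

The proof has two parts. First, the scores and returns of long rollouts are jointly Gaussian in the limit. Conditionally on the returns, the update is then exactly a Langevin step, at every parameter value and every noise level.

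Second, rollouts have finite length, so every update carries an error, and there are exponentially many updates. We prove that such errors cannot change which optimum is selected by more than a small amount in value (Theorem 3). The argument balances probability flux across cuts. It allows history-dependent errors, optima on the boundary and non-isolated stationary points.

The guarantee concerns which optimum is selected. It is not a polynomial time guarantee.

**Organization of the paper:** Section 2 gives the model. Section 3 presents the algorithm, its detailed balance property and the main results. Section 4 contains the convergence analysis, and Section 5 the comparison with other gradients. Sections 6 and 7 cover related work and limitations. Three technical proofs are in Appendix A.

## 2 MARL framework, natural gradients and residual variance

There are $n$ agents, a finite state space and finite action sets. At time $t$, agent $i$ observes the state $s_t$ and independently draws $a^i_t\sim\pi^i_{\theta^i}(s_t,\cdot)$. Given the state and the joint action, the next state and the bounded rewards $r^1_{t+1},\dots,r^n_{t+1}$ are drawn from a fixed law. Agent $i$ sees only the state, its own action and its own reward.

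Each $\theta^i$ lies in a box $\Theta^i\subset\mathbb R^{m_i}$, that is, a product of nondegenerate compact intervals. Put $\Theta=\prod_i\Theta^i$ and $m=\sum_i m_i$. We write $|\cdot|$ for the maximum norm.

**X. 1.** The probabilities $\pi^i_{\theta^i}(s,a^i)$ are positive and real analytic near $\Theta^i$. The state chain is irreducible and aperiodic under each joint policy $\pi_\theta$.

Boltzmann policies satisfy the first condition, as do softmax networks with analytic activations. Let $J^i(\theta)$ be the long-run average reward of agent $i$. Put $J=\frac1n\sum_iJ^i$ and $\bar r_t=\frac1n\sum_i r^i_t$. By X. 1, the functions $J^i$ are analytic.

**X. 2.** One of the following holds.

**(a) Networked team.** The agents can perform consensus steps with random doubly stochastic matrices $C$ that respect the current graph. For some $q<1$ and all $x\perp\mathbf 1$, we have $\mathbb E[\|Cx\|_2^2\mid\text{past}]\le q\|x\|_2^2$. The objective is $\Phi=J$, and the learning signal of agent $i$ is $\rho^i_t=\bar r_t$.

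**(b) Potential game.** There is a function $\Phi$ with $\nabla_{\theta^i}\Phi=\nabla_{\theta^i}J^i$ near $\Theta$ for all $i$. The learning signal is $\rho^i_t=r^i_t$, and there is no communication.

In both cases $\Phi$ is analytic. Write $\Phi^\star=\max_\Theta\Phi$.

### 2.1 The Fisher information matrix and the residual variance

Let $\psi^i_t=\nabla_{\theta^i}\log\pi^i_{\theta^i}(s_t,a^i_t)$ be the score. Let $\bar\rho^i(\theta)$ and $V^i_\theta$ be the long-run mean and the differential value function of the signal $\rho^i$. The temporal difference (TD) error is
$$\delta^i_t=\rho^i_{t+1}-\bar\rho^i(\theta)+V^i_\theta(s_{t+1})-V^i_\theta(s_t).$$
Both $\psi^i_t$ and $\delta^i_t$ have mean zero given the history up to $s_t$. Under the stationary law, set
$$G^i=\mathbb E[\psi^i\psi^{i\top}],\qquad g^i=\mathbb E[\delta^i\psi^i],\qquad \sigma_i^2=\mathbb E[(\delta^i)^2].$$
The policy gradient theorem [22, 28] states that $g^i=\nabla_{\theta^i}\Phi$. The natural gradient [13] is $(G^i)^{-1}g^i$. It is the minimizer in the least squares problem
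$$v^i(\theta)=\min_w\mathbb E\big[(\delta^i-w^\top\psi^i)^2\big]=\sigma_i^2-g^{i\top}(G^i)^{-1}g^i.\tag{1}$$
We call $v^i$ the *residual variance*.

**X. 3.** For all $i$ and $\theta\in\Theta$, the matrix $G^i(\theta)$ is positive definite and $v^i(\theta)>0$.

The first condition is also assumed in [25]. The second holds whenever the signal is non-deterministic on at least one possible transition $(s,a,s')$, however small its variance.

## 3 RV-MAN: residual variance based multi-agent natural actor-critic algorithm

### 3.1 The algorithm

Fix any number of rollouts $b\ge2$ and any radius $K>0$. The other parameters are a step size $\beta$ and a block length $h$. A *cycle* consists of one turn for each agent, in a fixed order. Let $\theta_k$ be the parameter at the start of cycle $k$. All data come from a single trajectory.

> **RV-MAN: the turn of agent $i$**
>
> 1. **Sampling.** All agents follow their current policies for $bh^2$ steps. These steps form $bh$ *blocks* of length $h$. Each group of $h$ consecutive blocks is a *rollout*.
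> 2. **Block statistics.** Every agent centers its rewards by their mean over the turn, sums them over each block $j$, and divides by $\sqrt h$. Under X. 2(a), these numbers undergo $h$ consensus steps. Let $y_j$ be the number then held by agent $i$, and let $z_j=h^{-1/2}\sum_{t\in j}\psi^i_t$.
> 3. **Critic step.** Compute
> $$\hat G=\frac1{bh}\sum_jz_jz_j^\top,\qquad \hat v=\min_w\frac1{bh}\sum_j(y_j-w^\top z_j)^2.$$
> 4. **Actor step.** For each rollout $l$, put $(Z_l,Y_l)=h^{-1/2}\sum_{j\in l}(z_j,y_j)$. Let
> $$\xi=\frac2{\hat v}\,\hat G^{-1}\sum_{l=1}^bY_lZ_l,\tag{2}$$
> with $\xi=0$ if $\hat G$ is singular or $\hat v=0$. If $|\xi|\le K$ and $\theta^i+\beta\xi\in\Theta^i$, set $\theta^i\leftarrow\theta^i+\beta\xi$. Otherwise keep $\theta^i$.

The sum in (2) is the usual likelihood ratio gradient estimate, with the mean return as baseline [14]. Regressing returns on summed scores is the episodic critic of Peters and Schaal [18]. The rejection rule replaces projection and never looks at the objective.

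### 3.2 Detailed balance of the actor update

Fix $i$ and $\theta$, and drop the index $i$. By X. 3 and (1), the matrix
$$M=\begin{pmatrix}G&g\\g^\top&\sigma^2\end{pmatrix}$$
is positive definite.

**Lemma 1.** *Let $(Z_l,Y_l)$, $l\le b$, be independent $N(0,M)$ vectors, and let $\bar Y$ be the mean of the $Y_l$. Then $\xi_\infty=\frac2vG^{-1}\sum_l(Y_l-\bar Y)Z_l$ has a density $\kappa^i(\theta,\cdot)$ satisfying*
$$\kappa^i(\theta,z)=e^{z^\top\nabla_{\theta^i}\Phi(\theta)}\,\kappa^i(\theta,-z).\tag{3}$$
*The map $\theta\mapsto\kappa^i(\theta,\cdot)$ is continuous in $L^1$, and $\kappa^i$ is bounded away from zero on $\Theta\times\{|z|\le K\}$.*

*Proof.* Given the $Y_l$, the $Z_l$ are independent Gaussian vectors with means $gY_l/\sigma^2$ and covariance $G-gg^\top/\sigma^2$, which is positive definite. Put
$$\varrho=\sum_l(Y_l-\bar Y)^2,\qquad \Sigma=\frac4{v^2}\,G^{-1}\Big(G-\frac{gg^\top}{\sigma^2}\Big)G^{-1}.$$
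Then $\xi_\infty$ is conditionally Gaussian, with mean $2\varrho G^{-1}g/(v\sigma^2)$ and covariance $\varrho\Sigma$. By (1),
$$\Sigma g=\frac4{v^2}\Big(1-\frac{g^\top G^{-1}g}{\sigma^2}\Big)G^{-1}g=\frac{4}{v\sigma^2}\,G^{-1}g.$$
Hence
$$\xi_\infty\mid\varrho\ \sim\ N\big(\tfrac12\varrho\Sigma g,\ \varrho\Sigma\big).\tag{4}$$
The density in (4) is $e^{z^\top g/2}$ times an even function of $z$. Averaging over $\varrho$ gives (3).

The variable $\varrho/\sigma^2$ has the $\chi^2_{b-1}$ law. For each of its values, the density in (4) is $L^1$-continuous in $\theta$, so the mixture is too. The event $\varrho/\sigma^2\in[1,2]$ gives the lower bound. ∎

Thus the mean step is a positive multiple of the natural gradient, and its fluctuation is that of a Langevin step at temperature $\beta$. The next lemma, proved in Appendix A.1, returns to finite rollouts.

**Lemma 2.** *There are numbers $\eta_h\to0$, independent of $\beta$, such that in every turn and for every rectangle $R\subset\mathbb R^{m_i}$,*
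$$\Big|\mathbb P(\xi\in R\mid\text{past})-\int_R\kappa^i(\theta,z)\,dz\Big|\le\eta_h.\tag{5}$$
*Here $\theta$ is the parameter at the start of the turn.*

### 3.3 Global optimality

The *depth* $D$ of a continuous function $U$ on $\Theta$ is the infimum of all $d\ge0$ with the following property: every $\theta$ is joined to a global maximizer by a path in $\Theta$ on which $U\ge U(\theta)-d$. This is the analogue of Hajek's constant for simulated annealing [11]. Clearly $D\le\max U-\min U$. Define the occupation measure
$$\nu_T(A)=\frac1T\sum_{k<T}\mathbb P(\theta_k\in A).$$

**Theorem 1 (Constant step size).** *Assume X. 1–X. 3, and let $D$ be the depth of $\Phi$. For every $\varepsilon>0$ there are $h_0$ and $\beta_0>0$ such that the following hold for all $h\ge h_0$, all $\beta\le\beta_0$ and every initial condition.*

*(a) If $T\ge e^{(D+\varepsilon)/\beta}$, then $\nu_T\{\Phi\le\Phi^\star-\varepsilon\}\le e^{-\varepsilon/(2\beta)}$.*

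*(b) If $T\ge e^{(\Phi^\star-\min\Phi+\varepsilon)/\beta}$, then for every $x\in\Theta$,*
$$\big|\beta\log\nu_T\{\theta:|\theta-x|\le\beta\}-(\Phi(x)-\Phi^\star)\big|\le\varepsilon.$$

Note that the rollout length need not grow as $\beta\to0$.

Now run the algorithm in epochs $p=1,2,\dots$. Epoch $p$ has $\lceil e^p\rceil$ cycles, block length $h=p$ and step size $\beta_p$, where
$$\beta_p\log p\to0,\qquad \liminf_p\,p\beta_p>D.\tag{6}$$
The choice $\beta_p=p^{-1/2}$ satisfies (6) for every problem.

**Theorem 2 (Almost sure global optimality).** *Assume X. 1–X. 3 and (6). Almost surely, for every $\varepsilon>0$, the fraction of time steps at which $\Phi(\theta)\le\Phi^\star-\varepsilon$ tends to zero. For a networked team,*
$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T\bar r_t=\max_{\theta\in\Theta}J(\theta)\quad\text{almost surely.}$$

**Remark 1.** Take tabular Boltzmann policies, with one logit per state fixed at zero and the others in $[-R,R]$. Suppose every deterministic policy has a single recurrent class. Some optimal centralized policy is deterministic, and is therefore a product policy. So $\max_\Theta J$ tends to the optimal centralized return as $R\to\infty$.

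## 4 Convergence analysis

### 4.1 A robust selection theorem

Let $U$ be $C^1$ near $\Theta$. A point $x\in\Theta$ is *stationary* if $\nabla U(x)^\top(y-x)\le0$ for all $y\in\Theta$. Call $U$ *tame* if its stationary set is a countable union of $C^1$ submanifolds, each contained in one relatively open face of $\Theta$. The interior and the vertices count as faces.

Analytic functions are tame. Indeed, their stationary points in each face form a relatively compact semianalytic set, and such a set is a finite union of analytic submanifolds [5].

Suppose the densities $\kappa^i$ have the properties listed in Lemma 1, with $U$ in place of $\Phi$. A *$(\beta,\eta)$-walk* is any process in which the agents take turns proposing vectors $\xi$, accept them by the rule of the actor step, and satisfy (5) with error $\eta$. It need not be a Markov chain.

**Theorem 3.** *Let $U$ be tame. For every $\varepsilon>0$ there are $\beta_0,\eta_0>0$ such that conclusions (a) and (b) of Theorem 1, with $U$ in place of $\Phi$, hold for every $(\beta,\eta)$-walk with $\beta\le\beta_0$ and $\eta\le\eta_0$.*

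Fix $\tau>0$ and a sequence of walks with $\beta\to0$, $\eta\to0$ and $T\ge e^{\tau/\beta}$. All $o(1)$ terms refer to this sequence, and all inequalities are meant far enough along it. The positive constants $c,C$ may change from line to line, but they do not depend on the position in the sequence.

### 4.2 Reduction to a grid

Let
$$\eta'=\max_i\sup_{|\theta-\theta'|\le3\beta K}\|\kappa^i(\theta,\cdot)-\kappa^i(\theta',\cdot)\|_1.$$
Choose $\gamma\to0$ so slowly that $\gamma^{-m}(\beta+\eta+\eta')\to0$. Divide each side of $\Theta$ into equal intervals of length between $\beta\gamma/2$ and $\beta\gamma$. We identify the resulting cells with their centers. There are at most $C\beta^{-m-1}=e^{o(1)/\beta}$ cells.

Let $B(x,r)$ be the set of cells within distance $r$ of $x$. For fixed $r>0$, the set $B(x,r\beta)$ contains between $c\gamma^{-m}$ and $C\gamma^{-m}$ cells.

For cells $x,y$, put $\nu(x)=\nu_T(x)$ and
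$$Q(x,y)=\frac1{T\nu(x)}\sum_{k<T}\mathbb P(\theta_k\in x,\ \theta_{k+1}\in y).$$
If $\nu(x)=0$, let $Q(x,\cdot)$ be the one-cycle law of a $(\beta,0)$-walk started at $x$. By telescoping,
$$\|\nu Q-\nu\|_1\le\zeta:=2e^{-\tau/\beta}.\tag{7}$$
Define the Gibbs weights, the conductances and the cut of a set $S$ of cells by
$$\mu(x)=e^{U(x)/\beta},\qquad a(x,y)=\min\{\mu(x)Q(x,y),\,\mu(y)Q(y,x)\},\qquad \operatorname{cut}(S)=\sum_{x\in S,\,y\notin S}a(x,y).$$
The following lemma is proved in Appendix A.2.

**Lemma 3.** *The following hold uniformly in $x$, $y$ and $S$.*

*(i) If $|x-y|>1.1\beta K$, then $Q(x,y)=0$. If $|x-y|\le0.9\beta K$, then $Q(x,y)\ge c\gamma^m$ and $a(x,y)\ge c\gamma^m\mu(x)$.*

*(ii) $(1-o(1))\mu(x)\le\sum_ya(x,y)\le\mu(x)$.*

*(iii) $\sum_{x\notin S,\,y\in S}\mu(x)Q(x,y)\le(1+o(1))\operatorname{cut}(S)$.*

**Lemma 4.** *Along a subsequence, $-\beta\log(\nu+\zeta)$ converges uniformly to a Lipschitz function $W:\Theta\to[0,\tau]$ with $\min W=0$.*

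*Proof.* Put $\bar\nu(x)=\nu(B(x,\beta K/4))+\zeta$. If $|x-x'|\le\beta K/4$, then (7) and Lemma 3(i) give
$$\bar\nu(x')\ge(\nu Q)(B(x',\beta K/4))\ge c\,\nu(B(x,\beta K/4)).$$
Since also $\bar\nu(x')\ge\zeta$, we get $\bar\nu(x')\ge c\bar\nu(x)$. In the same way,
$$c\gamma^m\bar\nu(x)\le\nu(x)+\zeta\le\bar\nu(x).$$
Chaining these bounds, the values of $\beta\log(\nu+\zeta)$ at $x$ and $y$ differ by at most
$$C|x-y|+C\beta\log(1/\gamma)=C|x-y|+o(1).$$
The Arzelà–Ascoli argument gives $W$. Its minimum is zero because some cell has mass at least $e^{-o(1)/\beta}$. ∎

Pass to this subsequence, and define
$$\mathcal O=\{W<\tau\},\qquad u=\log(\nu/\mu),\qquad \varphi=-W-U.$$
Uniformly on compact subsets of $\mathcal O$, we have $\zeta=o(\nu)$ and $\beta u\to\varphi$. So $\varphi$ measures the departure from the Gibbs law. We show that it is locally constant.

### 4.3 Convergence to the Gibbs law

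The first lemma handles stationary points and is proved in Appendix A.3. The second is a Cheeger-type inequality away from them.

**Lemma 5.** *The function $\varphi$ takes only countably many values on the stationary points in $\mathcal O$.*

**Lemma 6.** *Let $\Omega\subset\Theta$ be compact and contain no stationary point. Then $\mu(S)\le C\operatorname{cut}(S)$ for every set $S$ of cells with centers in $\Omega$.*

*Proof.* For each $x\in\Omega$ there is an interior point $y$ of $\Theta$ with $\nabla U(x)^\top(y-x)>0$. A partition of unity gives a smooth map $P$ from $\Theta$ into a compact subset of its interior, with $\nabla U(x)^\top(P(x)-x)>0$ on $\Omega$.

For small constants $c_0,r_0>0$ and $|z|\le r_0$, put
$$F_z(x)=x+\beta c_0\,(P(x)+z-x).$$
This map sends $\Theta$ injectively into itself. It has Jacobian $1+O(\beta)$ and moves points by at most $\beta K/4$. On a fixed neighborhood of $\Omega$, it raises $U$ by at least $c\beta$.

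Let $\tilde S$ be the union of the cells in $S$, and let $\tilde\mu(dx)=e^{U(x)/\beta}dx$. A change of variables gives $\tilde\mu(F_z^{-1}\tilde S)\le(1-c)\tilde\mu(\tilde S)$. Therefore
$$\tilde\mu\{x\in\tilde S:F_z(x)\notin\tilde S\}\ge c\,\tilde\mu(\tilde S).$$
Average over uniform $z$. The point $F_z(x)$ falls in any given cell with probability at most $C\gamma^m$. By Lemma 3(i),
$$\mu(S)\le C\gamma^m\sum_{x\in S}\mu(x)\,\#\big(B(x,\beta K/2)\setminus S\big)\le C\operatorname{cut}(S).\qquad∎$$

**Lemma 7.** *The function $\varphi$ is locally constant on $\mathcal O$.*

*Proof.* Suppose not. Then $\varphi$ is nonconstant on some segment $L\subset\mathcal O$. Put $\tau_1=\max_LW$ and fix $\tau_2\in(\tau_1,\tau)$.

By Lemma 5, the values of $\varphi$ at stationary points of $\{W\le\tau_2\}$ form a compact countable set. Choose an interval $[\alpha-2s,\alpha+2s]\subset\varphi(L)$, with $s>0$, that avoids this set. Then
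$$\Omega=\{W\le\tau_2,\ |\varphi-\alpha|\le2s\}$$
contains no stationary point. Call a real number $t$ *admissible* if $|\beta t-\alpha|\le s$, and put $S_t=\{u>t\}$.

*Step 1: flux balance.* For admissible $t$, let
$$f_t=\sum_{x\in S_t,\,y\notin S_t}a(x,y)e^{u(x)}.$$
The flux of $\nu$ out of $S_t$ under $Q$ is at least $f_t$. By Lemma 3(iii), the flux into $S_t$ is at most $(1+o(1))e^t\operatorname{cut}(S_t)$. By (7), the two fluxes differ by at most $\zeta$.

The set $S_t$ separates some pair of adjacent cells along $L$. Hence $f_t\ge e^{-(\tau_1+o(1))/\beta}$, and so $\zeta=o(f_t)$. It follows that, for some positive $\epsilon'=o(1)$ and all admissible $t$,
$$e^{-(\tau_1+o(1))/\beta}\le f_t\le(1+\epsilon')e^t\operatorname{cut}(S_t).\tag{8}$$
Since $e^{u-t}\ge1+(u-t)$, this implies
$$\sum_{x\in S_t,\,y\notin S_t}a(x,y)(u(x)-t)\le\epsilon'\operatorname{cut}(S_t).$$
So pairs with $u(x)>t+2\epsilon'$ carry at most half of the cut. By Lemma 3(ii),
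$$\operatorname{cut}(S_t)\le2\mu\{t<u\le t+2\epsilon'\}.\tag{9}$$

*Step 2: the mass between two levels.* Let $t<t'$ be admissible and $S=S_t\setminus S_{t'}$. Let $S''$ be the part of $S$ where $W>\tau_2$. By (8),
$$\mu(S'')\le e^{-t}\nu(S'')\le e^{-t}e^{-(\tau_2-o(1))/\beta}\le\operatorname{cut}(S_t).$$
The cells of $S\setminus S''$ have centers in $\Omega$. The cut of this set is at most $\operatorname{cut}(S_t)+\operatorname{cut}(S_{t'})+\mu(S'')$. Lemma 6 now gives
$$\mu(S)\le C\big(\operatorname{cut}(S_t)+\operatorname{cut}(S_{t'})\big).\tag{10}$$

*Step 3: iteration.* For integers $j$, put $\mu_j=\mu\{j<u\le j+1\}$. Suppose $|\beta j-\alpha|\le s/2$. Integrate (10) over $t\in[j-1,j]$ and $t'\in[j+1,j+2]$, and apply (9). This yields
$$\mu_j\le C\epsilon'\max_{|j'-j|\le2}\mu_{j'}.$$
For $j_0=\lfloor\alpha/\beta\rfloor$, equations (8) and (9) give $\mu_{j_0}\ge e^{-C/\beta}$. Starting from $j_0$, we can apply the last display $\lfloor s/(5\beta)\rfloor$ times without leaving its range. So some $j$ satisfies
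$$\mu_j\ge(C\epsilon')^{-\lfloor s/(5\beta)\rfloor}e^{-C/\beta}.$$
The total mass of $\mu$ is at most $e^{C/\beta}$. Since $\epsilon'\to0$, this is a contradiction. ∎

### 4.4 Proofs of Theorems 1–3

*Proof of Theorem 3.* If (a) or (b) fails for some $\varepsilon$, it fails along a sequence with $\beta,\eta\to0$. Apply Lemmas 4 and 7 to that sequence. Write $U^\star=\max U$.

For (a), take $\tau=D+\varepsilon$. Suppose $W(x)<\varepsilon$. Choose $d$ with $D<d<\tau-W(x)$, and a path from $x$ to a global maximizer on which $U\ge U(x)-d$. While the path stays in $\mathcal O$, Lemma 7 gives
$$W=W(x)+U(x)-U\le W(x)+d<\tau.$$
By continuity, the path never leaves $\mathcal O$. At its end we obtain $0\le W(x)+U(x)-U^\star$, so $U(x)>U^\star-\varepsilon$.

Hence $W\ge\varepsilon$ on $\{U\le U^\star-\varepsilon\}$. This set therefore has $\nu_T$-measure at most $e^{-(\varepsilon-o(1))/\beta}$, which contradicts the failure of (a).

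For (b), take $\tau=U^\star-\min U+\varepsilon$ and a point $x_0$ with $W(x_0)=0$. The same argument along segments gives $W=U(x_0)-U<\tau$ on all of $\Theta$. Since $W\ge0$, we have $U(x_0)=U^\star$. Thus $\beta\log\nu\to U-U^\star$ uniformly over cells. A ball of radius $\beta$ contains at least one cell and meets at most $e^{o(1)/\beta}$ cells. This contradicts the failure of (b). ∎

*Proof of Theorem 1.* By Lemmas 1 and 2, RV-MAN is a $(\beta,\eta_h)$-walk for the tame function $\Phi$. Apply Theorem 3. ∎

*Proof of Theorem 2.* Fix a rational $\varepsilon>0$ with $D+\varepsilon<\liminf p\beta_p$. Let $X_p$ be the fraction of cycles in epoch $p$ with $\Phi(\theta_k)\le\Phi^\star-\varepsilon$. For large $p$, Theorem 1(a) gives $\mathbb EX_p\le e^{-\varepsilon/(2\beta_p)}$. By (6) this is summable, so $X_p\to0$ almost surely.

The durations of consecutive epochs have bounded ratio, and $\theta$ moves by at most $\beta_pK$ within a cycle. The first claim follows.

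For a team, the sum of $\bar r_{t+1}-J(\theta)$ over a turn equals the sum of the TD errors plus a uniformly bounded term. Over the whole run, the TD errors are bounded martingale differences. The number of turns up to time $T$ is $o(T)$. The martingale strong law and the first claim give the second claim. ∎

## 5 Comparison with the standard gradient and other preconditioners

Let $\Lambda:(0,\infty)^2\to(0,\infty)$ be continuous. Replace $\hat v^{-1}\hat G^{-1}$ in (2) by $\Lambda(\hat G,\hat v)$, where $\Lambda$ acts on the eigenvalues of $\hat G$. Use the schedule $\beta_p=p^{-1/2}$.

This family includes the standard gradient ($\Lambda=1$), the unnormalized natural gradient ($\Lambda=1/G$), and the damped and square root variants.

**Theorem 4.**

*(a) The average reward converges almost surely to $\max_\Theta J$ on every team problem satisfying X. 1–X. 3 if and only if $\Lambda(G,v)=c/(Gv)$ for a constant $c>0$.*

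*(b) For every $\varepsilon\in(0,1)$ there is a problem with a Boltzmann policy and $0\le J\le1$ that has the following property. From every initial parameter, the average reward of RV-MAN converges almost surely to at least $1-\varepsilon$. For the standard gradient, with $\Lambda=1$ or $\Lambda=1/v$, it converges almost surely to at most $\varepsilon$.*

*Proof.* Put $\vartheta(G,v)=Gv\,\Lambda(G,v)$. Suppose that $\vartheta$ is constant, or that $m=1$. The proof of Lemma 2 then applies with limit $\vartheta\xi_\infty$. The density of this limit has the properties in Lemma 1, with $\nabla J/\vartheta$ in (3).

So the algorithm is a walk for any $U$ with $\nabla U=\nabla J/\vartheta$. If $U$ is tame, Theorem 3 and the proof of Theorem 2 show that asymptotically all time is spent near $\arg\max U$. If $J$ is constant on that set, the average reward converges to this constant. Taking $U=J/c$ proves the "if" part of (a).

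The remaining claims use one agent and one state.

*Necessity in (a).* Suppose $\vartheta_1=\vartheta(G_1,v_1)<\vartheta_2=\vartheta(G_2,v_2)$. Choose $x_1\in(0,1)$ with $x_1^2/\vartheta_1>1/\vartheta_2$.

An action is a pair $(a',a'')\in\{0,1\}\times\{1,2\}$. For $x\in[-x_1,1]$, draw its components independently, with
$$\mathbb P(a'=1)=\frac{1+x^2}3,\qquad \mathbb P(a''=2)=\varsigma(x):=\frac1{1+e^{-Lx}}.$$
The reward is $\alpha a'\pm\sqrt{v_{a''}}$, with an independent fair sign. Here $L,\alpha>0$. Then $J=\alpha(1+x^2)/3$, which is maximal only at $x=1$.

The Fisher information $I(x)$ is positive and analytic. Put $\bar G=G_1+(G_2-G_1)\varsigma$, and use the analytic parameter $\theta=\int_0^x\sqrt{I/\bar G}$. In this parameter the Fisher information is $\bar G$. The residual variance is positive and lies within $\alpha^2$ of $v_1+(v_2-v_1)\varsigma$. Hence
$$U(x)=\frac\alpha3\int_0^x\frac{2y}{\vartheta(\bar G(y),v(y))}\,dy.$$
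This function decreases and then increases. It has three stationary points, so it is tame.

As $L\to\infty$ and $\alpha\to0$, dominated convergence gives
$$3U(-x_1)/\alpha\to x_1^2/\vartheta_1,\qquad 3U(1)/\alpha\to1/\vartheta_2.$$
For suitable $L$ and $\alpha$, the unique maximizer of $U$ is therefore $-x_1$. The average reward converges to $J(-x_1)<\max J$.

*Part (b).* Take three actions with features $(q_1,q_2,q_3)=(-\varepsilon/10,0,1)$ and mean rewards $(R_1,R_2,R_3)=(\varepsilon/2,0,1)$. The reward noise is a fair $\pm1$. Let $\pi_\theta(a)\propto e^{\theta q_a}$ for $\theta\in[-L,L]$. Then $1\le v\le5/4$.

The ratio $J'/G=\operatorname{Cov}(q,R)/\operatorname{Var}(q)$ is an average of the slopes $(R_a-R_{a'})/(q_a-q_{a'})$. The weights are proportional to $\pi_\theta(a)\pi_\theta(a')(q_a-q_{a'})^2$. Every slope is at most $1$. As $\theta\to-\infty$, the weight concentrates on the pair $\{1,2\}$, whose slope is $-5$. For large $L$, we thus have $J'/G\le-4$ on $[-L,-L/2]$.

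The derivative $U'$ is $J'/G$ when $\Lambda=1/v$, and $J'/(Gv)$ when $\Lambda=1$. In both cases $U$ is analytic, $U'\le-3.2$ on $[-L,-L/2]$, and $U'\le1$ everywhere. So $U$ falls by at least $1.6L$ and then regains at most $1.5L$. Its unique maximizer is $-L$.

Finally, $J(-L)\le\varepsilon/2+e^{-L}$ and $J(L)\ge1-2e^{-L}$. Taking $L$ large completes the proof. ∎

## 6 Related work

For one agent, global guarantees for parameterized policy gradient methods hold up to an error that measures how well the scores approximate the advantage [1, 4]. In cooperative and potential Markov games, independent gradient and natural gradient methods reach Nash equilibria [7, 8, 9, 15], whose return can be poor. Sakos et al. [19] compare the equilibria reached by deterministic gradient and replicator dynamics in small coordination games. Theorem 2 reaches the best policy in the class, however restricted that class is.

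Globally optimal decentralized learning is known for algorithms of other kinds. Log-linear learning selects potential maximizers [6]. Zhang et al. [29] extend it to tabular finite-horizon stochastic games, using observed joint actions and joint action values. Yongacoglu et al. [27] use randomized search over deterministic policies.

Gradient methods can be made global by injecting annealing noise [10]. This has been done for learning automata [24] and over networks [23]. Maryak and Chin [17] show that the parameter perturbations of simultaneous perturbation stochastic approximation can play the role of this noise. RV-MAN uses only the randomness of on-policy trajectories.

The idea that Fisher preconditioning turns sampling noise into thermal noise is not ours. It is present in Wright's stationary law for gene frequencies [26]. In supervised learning it was developed by Ahn et al. [2], Mandt et al. [16] and, most closely, Smith et al. [21]. Those analyses use diffusion approximations, either near a minimum or when the model matches the data distribution. Identity (4) holds at every policy parameter, and the residual variance is what makes it exact.

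Azizian et al. [3] describe the long-run law of stochastic gradient descent, with independent samples, by an energy whose minimizer need not be the global optimum. Theorem 4 identifies the preconditioner for which such an energy equals the reinforcement learning objective. Their proof uses Freidlin–Wentzell theory. Ours adapts conductance arguments for reversible chains [20] and the logarithmic test function method of elliptic regularity theory.

## 7 Discussion

Natural gradients can lead to better optima than standard gradients, as Trivedi and Hemachandra suggested, and sampling noise provides a mechanism. The inverse Fisher matrix makes the effective temperature the same in all directions. Division by the residual variance makes it the same at all policies and for all agents. Theorem 4 shows that both factors are needed. In particular, our results do not assert global optimality for the three original MAN algorithms, nor do they establish the cause of the gains observed in [25].

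The results have further limits. The agents update in turn, convergence is in time average, and $h_0$ and $\beta_0$ are not explicit. The horizon is exponential in $D/\beta$. Some exponential cost is unavoidable in general, since finding one rewarded joint action among $2^n$ requires $\Omega(2^n)$ samples. We do not claim that our horizon is optimal.

Explicit rollout lengths, simultaneous updates from shared data, and singular Fisher matrices remain to be studied.

## References

1. A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR* 22, 2021.
2. S. Ahn, A. Korattikara, M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. *ICML*, 2012.
3. W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.
4. Q. Bai, W. Mondal, V. Aggarwal. Regret analysis of policy gradient algorithm for infinite horizon average reward Markov decision processes. *AAAI*, 2024.
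5. E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.
6. L. Blume. The statistical mechanics of strategic interaction. *Games Econ. Behav.* 5, 1993.
7. M. Cheng, R. Zhou, P. R. Kumar, C. Tian. Provable policy gradient methods for average-reward Markov potential games. *AISTATS*, 2024.
8. S. R. Etesami. High-probability Nash regret for decentralized learning in Markov α-potential games. arXiv:2609.14959.
9. R. Fox, S. McAleer, W. Overman, I. Panageas. Independent natural policy gradient always converges in Markov potential games. *AISTATS*, 2022.
10. S. Gelfand, S. Mitter. Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.* 29, 1991.
11. B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.* 13, 1988.
12. P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
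13. S. Kakade. A natural policy gradient. *NIPS*, 2001.
14. W. Kool, H. van Hoof, M. Welling. Buy 4 REINFORCE samples, get a baseline for free! ICLR workshop, 2019.
15. S. Leonardos, W. Overman, I. Panageas, G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. *ICLR*, 2022.
16. S. Mandt, M. Hoffman, D. Blei. Stochastic gradient descent as approximate Bayesian inference. *JMLR* 18, 2017.
17. J. Maryak, D. Chin. Global random optimization by simultaneous perturbation stochastic approximation. *American Control Conference*, 2001.
18. J. Peters, S. Schaal. Natural actor-critic. *Neurocomputing* 71, 2008.
19. I. Sakos et al. Beating price of anarchy and gradient descent without regret in potential games. *ICLR*, 2024.
20. A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. Comput.* 82, 1989.
21. S. Smith, D. Duckworth, S. Rezchikov, Q. Le, J. Sohl-Dickstein. Stochastic natural gradient descent draws posterior samples in function space. arXiv:1806.09597.
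22. R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NIPS*, 1999.
23. B. Swenson, S. Kar, H. V. Poor, J. Moura. Annealing for distributed global optimization. arXiv:1903.07258.
24. M. Thathachar, V. Phansalkar. Learning the global maximum with parameterized learning automata. *IEEE Trans. Neural Netw.* 6, 1995.
25. P. Trivedi, N. Hemachandra. Multi-agent natural actor-critic reinforcement learning algorithms. arXiv:2109.01654.
26. S. Wright. The distribution of gene frequencies in populations. *PNAS* 23, 1937.
27. B. Yongacoglu, G. Arslan, S. Yüksel. Decentralized learning for optimality in stochastic dynamic teams and games with local control and global state information. *IEEE Trans. Automat. Control* 67, 2022.
28. K. Zhang, Z. Yang, H. Liu, T. Zhang, T. Başar. Fully decentralized multi-agent reinforcement learning with networked agents. *ICML*, 2018.
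29. R. Zhang, G. Zardini, A. Ozdaglar, J. Shamma, N. Li. Equilibrium selection for multi-agent reinforcement learning: a unified framework. arXiv:2406.08844.

## Appendix A. Proofs of the remaining lemmas

### A.1 Proof of Lemma 2

Take any sequence with $h\to\infty$, parameters $\theta_h\to\theta$ and arbitrary histories. It suffices to show that $\xi$ converges in law to $\xi_\infty$ at $\theta$. Indeed, weak convergence to a law with a density is uniform over rectangles, $\Theta$ is compact, and $\kappa^i$ is $L^1$-continuous.

By X. 1, the transition matrices are primitive and have a common zero pattern. So one fixed power has entries bounded below uniformly on $\Theta$. The chains are therefore uniformly geometrically ergodic, and the value functions are uniformly bounded.

It follows that the vectors $(\psi_t,\delta_t)$ are bounded martingale differences. Their conditional covariance is a function of $s_t$ with stationary mean $M(\theta_h)$. From any starting state, its average over $L$ steps has mean $M(\theta_h)+O(1/L)$ and variance $O(1/L)$.

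*Rollouts.* Let $Y_l^\circ=h^{-1}\sum_t\delta_t$, with the sum over rollout $l$. We use the martingale central limit theorem [12, Corollary 3.1]: an array of uniformly vanishing martingale differences, whose summed conditional covariances converge in probability to a constant matrix, is asymptotically normal with that covariance. It shows that the vectors $(Z_l,Y_l^\circ)$, $l\le b$, converge jointly to independent $N(0,M(\theta))$ vectors.

*Blocks.* Let $y_j^\circ=h^{-1/2}\sum_{t\in j}\delta_t$. Given the past, $(z_j,y_j^\circ)$ has mean zero and second moment $M(\theta_h)+O(1/h)$. Its fourth moment is bounded, by Azuma's inequality. So, over the $bh$ blocks, the sample mean tends to zero and the sample second moment tends to $M(\theta)$ in probability.

*Centering and consensus.* With exact averaging, the value terms telescope. Writing bars for means over the turn,
$$y_j=y_j^\circ-\overline{y^\circ}+O(h^{-1/2}),\qquad Y_l=Y_l^\circ-\overline{Y^\circ}+O(h^{-1}).$$
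Under X. 2(a), consensus adds to each $y_j$ an error of mean square $O(hq^h)$, which is negligible.

Hence $\hat G\to G$ and $\hat v\to v$ in probability. Slutsky's theorem completes the proof. ∎

### A.2 Proof of Lemma 3

*Part (i).* Each agent moves by at most $\beta K$ in a cycle, which gives the first claim. If $|x-y|\le0.9\beta K$, agent $i$ lands in the cell $y^i$ with conditional probability at least $c\gamma^{m_i}-\eta$. Multiply over $i$, and use $\mu(y)\ge c\mu(x)$.

*Approximate detailed balance.* We next show that, uniformly in $x$,
$$\sum_y|\mu(x)Q(x,y)-\mu(y)Q(y,x)|=o(\mu(x)).\tag{11}$$
Fix $x$ and put $f^i=\kappa^i(x,\cdot)\mathbf 1_{|z|\le K}$. For a grid displacement $d$ of agent $i$, let $I_d$ be the cell centered at $d$, scaled by $1/\beta$. For cells $x'\ne y'$ of $\Theta^i$, put $p^i(x',y')=\int_{I_{y'-x'}}f^i$. Complete $p^i$ on the diagonal to a stochastic matrix. Its column sums are at most $2$. Let $p=\bigotimes_ip^i$.

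Small shifts of the cells have a small total effect:
$$\sum_d\sup_{s\in I_0}\Big|\int_{I_d-s}f^i-\int_{I_d}f^i\Big|=o(1).$$
This is clear for a fixed continuous function with compact support. The left side is subadditive in the function and is at most $3^m+1$ times its $L^1$ norm. So the estimate holds uniformly on $L^1$-compact families, including ours.

Suppose that at its turn agent $i$ is in a cell $x'$, and that the current parameter is within $3\beta K$ of $x$. By (5), its probability of moving to $y'\ne x'$ differs from $p^i(x',y')$ by at most $\eta+\eta'$ plus the corresponding shift term. Only $O(\gamma^{-m})$ cells are reachable. The errors, including the one on the diagonal, are thus bounded by numbers $e^i(y'-x')$ with $\sum_de^i(d)=o(1)$.

For cycles starting within $1.1\beta K$ of $x$, successive conditioning gives
$$|Q-p|\le\prod_i(p^i+e^i)-\prod_ip^i.$$
Consequently,
$$\sum_y|Q(x,y)-p(x,y)|+\sum_y|Q(y,x)-p(y,x)|=o(1).$$
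If $y^i=x^i$, the $i$-th factors of $p(x,y)$ and $p(y,x)$ coincide. For the other factors, apply (3) with $U$ in place of $\Phi$. This gives
$$p(x,y)=e^{\nabla U(x)^\top(y-x)/\beta+O(\gamma)}\,p(y,x)=(1+o(1))\frac{\mu(y)}{\mu(x)}\,p(y,x).$$
Since $\mu(y)\le C\mu(x)$ within the range of a cycle, (11) follows.

*Parts (ii) and (iii).* Put $\Delta(x,y)=\mu(x)Q(x,y)-a(x,y)\ge0$. By (11), the row and column sums of $\Delta$ at $x$ are $o(\mu(x))$. This proves (ii).

Let $N_S(x)$ count the cells of $B(x,0.9\beta K)$ that $S$ separates from $x$. Suppose $x\notin S$, $y\in S$ and $\Delta(x,y)>0$. Every cell within $0.3\beta K$ of their midpoint is counted by $N_S(x)$ or by $N_S(y)$. Hence $N_S(x)+N_S(y)\ge c\gamma^{-m}$, and
$$\sum_{x\notin S,\,y\in S}\Delta(x,y)\le C\gamma^m\sum_{x,y}\Delta(x,y)\big(N_S(x)+N_S(y)\big)\le o(1)\,\gamma^m\sum_x\mu(x)N_S(x).$$
By (i), the last expression is at most $o(1)\operatorname{cut}(S)$. This proves (iii). ∎

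### A.3 Proof of Lemma 5

Let $x_0\in\mathcal O$ be stationary, and let $e$ be a unit vector parallel to the open face containing $x_0$. We show that
$$\varphi(x_0+re)-\varphi(x_0)=o(r)\quad\text{as }r\downarrow0.\tag{12}$$
Since $\varphi$ is Lipschitz, (12) gives it zero derivative along every $C^1$ curve of stationary points in $\mathcal O$ that lies in one open face. So $\varphi$ is constant on each component of the intersection of $\mathcal O$ with a submanifold from the definition of tameness. There are countably many such components, which proves the lemma.

*A local weight.* Fix a small $r>0$ and $\alpha\in(0,1)$, and write $B_r=B(x_0,r)$. Below, $C$ does not depend on $r$ or $\alpha$. Put
$$\lambda(x)=e^{\nabla U(x_0)^\top(x-x_0)/\beta}.$$
This weight is a product over coordinates. By stationarity, each factor either is constant or decays exponentially away from $x_0$. The factors for directions parallel to the face are constant. Hence $\lambda$ is invariant under translations in those directions, and
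$$\lambda(B_{3r})\le C\alpha^{-m}\lambda(B_{\alpha r}).\tag{13}$$

Let $\chi$ be a $(1/r)$-Lipschitz function with values in $[0,1]$, equal to $1$ on $B_{2r}$ and $0$ outside $B_{3r}$. Put $w=\chi\lambda/\mu$ and $\bar w(x,y)=\min\{w(x),w(y)\}$. For $x\in B_{3r}$ and $|x-y|\le1.1\beta K$, continuity of $\nabla U$ gives
$$\bar w(x,y)\ge w(x)-(\omega(r)+o(1))\,\lambda(x)/\mu(x),\tag{14}$$
where $\omega(r)\to0$ as $r\to0$.

*An energy bound.* For $x\in B_{3r}$, equation (7) gives
$$\sum_ya(x,y)e^{u(y)}\le(\nu Q)(x)\le(1+o(1))\mu(x)e^{u(x)}.$$
Since $a\bar w$ is symmetric,
$$\sum_{x,y}a\bar w\cosh(u(y)-u(x))=\sum_{x,y}a\bar w\,e^{u(y)-u(x)}\le(1+o(1))\sum_x\mu w.$$
On the other hand, Lemma 3(ii) and (14) give
$$\sum_{x,y}a\bar w\ge\sum_x\mu w-(\omega(r)+o(1))\lambda(B_{3r}).$$
Subtract the second inequality from the first, and use $\cosh t-1\ge t^2/2$. Put
$$E(x)=\gamma^m\sum_{y\in B(x,\beta K/2)}(u(y)-u(x))^2.$$
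By Lemma 3(i) and (14), we obtain
$$\sum_{x\in B_{2r}}\lambda(x)E(x)\le C(\omega(r)+o(1))\lambda(B_{3r}).\tag{15}$$

*Summation along the face.* If $|x-x'|\le\beta K/4$, averaging over intermediate cells in $B(x,\beta K/4)$ gives
$$(u(x')-u(x))^2\le C(E(x)+E(x')).$$
Choose grid displacements $d_0=0,d_1,\dots,d_N$ parallel to the face, with
$$|d_l|\le r,\qquad |d_{l+1}-d_l|\le\beta K/4,\qquad d_N=re+o(1),\qquad N\le Cr/\beta.$$
For $x\in B_{\alpha r}$, every $x+d_l$ lies in $B_{2r}$. By the Cauchy–Schwarz inequality,
$$\beta^2(u(x+d_N)-u(x))^2\le C\beta^2N\sum_{l=0}^NE(x+d_l).$$
Average over $x\in B_{\alpha r}$ with weight $\lambda$. By translation invariance, (13) and (15), the average is at most $Cr^2\alpha^{-m}(\omega(r)+o(1))$. Some $x\in B_{\alpha r}$ satisfies the same bound.

Pass to the limit, using $\beta u\to\varphi$ and the Lipschitz property of $\varphi$. This gives
$$|\varphi(x_0+re)-\varphi(x_0)|\le Cr\big(\alpha+\alpha^{-m/2}\sqrt{\omega(r)}\big).$$
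Divide by $r$, let $r\to0$, and then let $\alpha\to0$. This proves (12). ∎
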